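# Robust Causal Effect Identification Under Undetectable Violations of Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying a causal effect from a learned graph usually relies on faithfulness. Even when the observational distribution is faithful to some DAG, the causal DAG may have further edges whose influence cancels. For this setting, with positive densities and no hidden variables, we give a necessary and sufficient graphical criterion for an effect to remain identified when at most $k$ edges cancel. The criterion is nonparametric, allows joint interventions and background knowledge, and can be checked in polynomial time for each fixed $k$. When $k$ is part of the input, deciding its failure is NP-complete and W[1]-hard. For Gaussian distributions that need not be faithful to any DAG, we also give a local sufficient criterion whose threshold is within one of the best possible.

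## 1. Introduction

Under causal sufficiency and faithfulness, causal discovery recovers the Markov equivalence class of the causal directed acyclic graph (DAG). Perković (2020) characterised the effects that are identified by such a class together with background knowledge.

Faithfulness has two parts (Zhang & Spirtes, 2008). Whether the distribution is faithful to *some* DAG is a property of the distribution alone. Whether the causal DAG is one of those DAGs cannot be checked from any amount of observational data.

As an example, let $I_1,I_2,\epsilon_1,\epsilon_2$ be independent standard Gaussians, and let
$$X=I_1+I_2+\epsilon_1,\qquad Y=X+\epsilon_2 .$$
This distribution is faithful to exactly one DAG, in which the effect of $X$ on $Y$ is $1$. The same distribution is generated by
$$Y=\eta_1,\quad X=\tfrac34Y+\eta_2,\quad I_1=\tfrac13X+\eta_3,\quad I_2=\tfrac12(X-I_1)+\eta_4,$$
with independent Gaussian errors of variances $4,\frac34,\frac23,\frac12$. Now the effect is $0$. A single cancelled edge, $I_1\to I_2$, has overturned the conclusion. With ten independent causes of $X$ in place of two, it would take ten cancelled edges (Example 1). Existing identification criteria treat these two cases alike.

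Teh, Sadeghi and Soo (2025) proposed to handle failures of faithfulness through *simultaneous identifiability*, meaning that all members of a candidate set of non-equivalent graphs agree on the effect. They gave a sufficient criterion for a given list of candidates. They left open its necessity, its extension to graphs with semi-directed cycles, and the use of structure in the candidate set. Some restriction is natural, since even the independences implied by two arbitrary DAGs are undecidable (Li, 2024).

In this work, we take as candidates *all* DAGs that explain the observed distribution with at most $k$ cancelled edges. When that distribution is faithful to some DAG, we determine exactly which effects these candidates agree on. The case $k=0$ is the problem solved by Perković (2020). Along the way, we characterise simultaneous identifiability for every candidate set that contains a smallest model, with semi-directed cycles allowed.

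## 2. Background

Capital letters denote nodes and their variables, and bold capitals denote sets. All graphs are on a set $\mathbf V$ of $n$ nodes.

### 2.1. Graphs

We write $|\mathcal G|$ for the number of edges of $\mathcal G$, and $\mathrm{Pa}_{\mathcal G}$ and $\mathrm{An}_{\mathcal G}$ for parents and ancestors. Every node is its own ancestor and descendant. The subgraph induced by $\mathbf A$ is $\mathcal G_{\mathbf A}$.

The *moral graph* of a DAG joins any two nodes that are adjacent or have a common child. A set $\mathbf Z$ d-separates two sets exactly when it separates them in the moral graph of the subgraph induced by the ancestors of all three (Lauritzen, 1996).

The *pattern* of a DAG consists of its adjacencies and its v-structures. Two DAGs are Markov equivalent exactly when their patterns agree (Verma & Pearl, 1990). In polynomial time, one can find a DAG with a proposed pattern or determine that none exists (Dor & Tarsi, 1992).

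A set $\mathcal E$ of directed edges is *consistent* with an equivalence class if some member contains $\mathcal E$. These members are represented by a maximally oriented partially directed acyclic graph (MPDAG), which directs precisely the edges on which they all agree. Consistency and the MPDAG are computable in polynomial time (Meek, 1995).

**Proposition 2.1** (special case of Fang & He, 2020, Theorem 1). *For every MPDAG $\mathcal M$ and node $X$, some DAG $\mathcal G$ represented by $\mathcal M$ has $\mathrm{Pa}_{\mathcal G}(X)=\mathrm{Pa}_{\mathcal M}(X)$.*

A DAG $\mathcal G$ is an *I-map* of a DAG $\mathcal D$ if every d-separation of $\mathcal G$ holds in $\mathcal D$. It is *minimal* if deleting any edge destroys this property. We use the following standard facts (Pearl, 1988).

- $\mathcal G$ is an I-map if and only if, in a topological ordering of $\mathcal G$, the parents of each node d-separate it in $\mathcal D$ from its other predecessors.
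- Nodes adjacent in $\mathcal D$ are adjacent in every I-map.
- Each ordering has a unique minimal I-map. A predecessor of $W$ is a parent there exactly when the other predecessors do not d-separate it from $W$ in $\mathcal D$.

An edge $I\to J$ is *covered* if $\mathrm{Pa}(J)=\mathrm{Pa}(I)\cup\{I\}$. Reversing a covered edge preserves the pattern.

**Theorem 2.2** (Chickering, 2002). *Every I-map of $\mathcal D$ is obtained from $\mathcal D$ by a sequence of edge additions and covered edge reversals, in which every graph is a DAG.*

### 2.2. Causal Effect Identification

Densities are strictly positive with respect to a product measure, and identities between them hold almost everywhere. Fix disjoint sets $\mathbf X$ of treatments and $\mathbf Y$ of outcomes. If $p$ is Markovian to $\mathcal G$, the interventional density is
$$p^{\mathrm{do}_{\mathcal G}(\mathbf x)}=\prod_{W\notin\mathbf X}p(w\mid \mathrm{pa}_{\mathcal G}(w)),$$
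with the treatments set to $\mathbf x$. The *effect* is its margin on $\mathbf Y$.

**Definition 2.3** (Teh et al., 2025). The effect is *simultaneously identifiable* in a set of MPDAGs if, for each density Markovian to all the represented DAGs, these DAGs give the same effect.

## 3. Results

Suppose that the observed distribution is faithful to a DAG $\mathcal D$. Background knowledge is given by a set $\mathcal E$ of edges of $\mathcal D$, possibly empty.

The Markov condition alone says that the causal DAG $\mathcal G$ is an I-map of $\mathcal D$. Call an edge of $\mathcal G$ *cancelled* if its endpoints are conditionally independent given some set, so that it violates adjacency-faithfulness (Ramsey et al., 2006). These are exactly the edges whose endpoints are non-adjacent in $\mathcal D$. There are $|\mathcal G|-|\mathcal D|$ of them.

**Definition 3.1** (Robust Identifiability). Let $\mathbb G_k$ be the set of I-maps of $\mathcal D$ that contain $\mathcal E$ and have at most $|\mathcal D|+k$ edges. The effect is *$k$-robustly identifiable* if it is simultaneously identifiable in $\mathbb G_k$. Its *breakdown number* is the least $k$ for which this fails, or $\infty$ if there is none.

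The set $\mathbb G_k$ does not depend on which member of the observed class containing $\mathcal E$ is chosen as $\mathcal D$.

We first decide when one candidate agrees with $\mathcal D$. Let
$$\mathbf B=\mathrm{An}_{\mathcal D_{\mathbf V\setminus\mathbf X}}(\mathbf Y).$$

**Definition 3.2** (Admissibility). Let $X\in\mathbf X$ and $\mathbf Z\subseteq\mathbf V\setminus\{X\}$. Put $\mathbf A=\mathrm{An}_{\mathcal D}(\mathbf Z\cup\{X\})$. Delete $\mathbf Z$ from the moral graph of $\mathcal D_{\mathbf A}$, and let $\mathbf K$ be the connected component of $X$. The set $\mathbf Z$ is *admissible for $X$* if, in $\mathcal D$,

(a) no node of $\mathbf K\setminus\mathbf X$ lies in $\mathbf Y$ or has a child in $\mathbf B\setminus\mathbf A$, and

(b) no node of $\mathbf K\cap\mathbf X$ has a child in $\mathbf B\cap\mathbf A$.

**Theorem 3.3** (Candidate Sets with a Smallest Model). *Let $\mathbb G$ be a set of MPDAGs. Suppose that $\mathcal D$ is one of the represented DAGs and that all the others are I-maps of $\mathcal D$. The effect is simultaneously identifiable in $\mathbb G$ if and only if $\mathrm{Pa}_{\mathcal G}(X)$ is admissible for $X$, for every represented DAG $\mathcal G$ and every $X\in\mathbf X$.*

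Although the intervention is joint, the condition concerns one parent set at a time. For one treatment and one outcome, it amounts to the adjustment criterion of Shpitser et al. (2010), which Peters and Bühlmann (2015) applied to parent sets taken from a second graph. For several treatments, it is closely related to the sequential criteria of Pearl and Robins (1995) and Jung et al. (2024). We need arbitrary orderings, including those that contradict $\mathcal D$, and so we give a direct proof.

Two obstacles remain before Theorem 3.3 can be used on $\mathbb G_k$. Already $\mathbb G_1$ can contain exponentially many equivalence classes, for instance when $\mathcal D$ is a complete DAG plus an isolated node. A single class can also give a treatment exponentially many parent sets.

We overcome the first obstacle by performing arc reversal (Shachter, 1986) directly on patterns. A *flip* is specified by adjacent nodes $I,J$ and disjoint sets $\mathbf L,\mathbf R\subseteq\mathbf V\setminus\{I,J\}$, not both empty. The nodes of $\mathbf L$ must be adjacent to $I$ but not $J$, and those of $\mathbf R$ to $J$ but not $I$. The flip has three steps.

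1. Join $\mathbf L$ to $J$ and $\mathbf R$ to $I$. Discard the v-structures whose ends have become adjacent.
2. Copy each remaining v-structure with collider $I$ or $J$ to the other of these two nodes.
3. Make each non-adjacent pair in $\mathbf L\times\mathbf R$ the ends of a v-structure at both $I$ and $J$.

> **Algorithm 1.** Listing the relevant equivalence classes
>
> **Input:** DAG $\mathcal D$, integer $k\ge0$. **Output:** list $\mathbb L_k$ of patterns.
>
> 1. Start the list with the pattern of $\mathcal D$.
> 2. For each listed pattern, form all flips with at most $|\mathcal D|+k$ adjacencies. Append those that are patterns of I-maps of $\mathcal D$.
> 3. Return the list once every listed pattern has been processed.

For a pattern $\mathcal P\in\mathbb L_k$, a *test set* at $X$ is a set $\mathbf C$ of neighbours of $X$ in $\mathcal P$ such that

- the nodes of $\mathbf C$ are pairwise adjacent in $\mathcal P$ and pairwise non-adjacent in $\mathcal D$, and
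- $\mathcal E\cup\{C\to X:C\in\mathbf C\}$ is consistent with the class of $\mathcal P$.

The set $\mathbf C$ may be empty or a singleton. Let $\mathbf Z(\mathcal P,X,\mathbf C)$ be the parent set of $X$ in the resulting MPDAG.

**Theorem 3.4** (Robust Identification Criterion). *The effect of $\mathbf X$ on $\mathbf Y$ is $k$-robustly identifiable if and only if $\mathbf Z(\mathcal P,X,\mathbf C)$ is admissible for $X$, for all $\mathcal P\in\mathbb L_k$, all $X\in\mathbf X$ and all test sets $\mathbf C$ at $X$. This can be checked in time $2^{O(k)}n^{3k+O(1)}$.*

*If the criterion holds, then for every $p$ Markovian to $\mathcal D$, all members of $\mathbb G_k$ give the effect*
$$\int\prod_{W\in\mathbf B}p(w\mid\mathrm{pa}_{\mathcal D}(w))\,d\mathbf v_{\mathbf B\setminus\mathbf Y},$$
*with the treatments set to $\mathbf x$. If it fails, some minimal I-map in $\mathbb G_k$ gives a different mean effect from $\mathcal D$ for almost every Gaussian distribution Markovian to $\mathcal D$.*

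No bound on degrees or clique sizes is needed. The next result shows that the exponent must grow with $k$, unless $\mathrm{FPT}=\mathrm W[1]$.

**Theorem 3.5** (Hardness). *Given $\mathcal D,X,Y$ and $k$, deciding whether the breakdown number is at most $k$ is NP-complete, and is W[1]-hard with parameter $k$. This holds with one treatment, one outcome and $\mathcal E=\emptyset$.*

Finally, for Gaussian distributions we drop the assumption that a faithful DAG exists. Let $\Sigma$ be positive definite. Let $d(\Sigma)$ be the dimension of the semialgebraic set of positive definite matrices with exactly the same conditional independences as $\Sigma$. If $\Sigma$ is Markovian to $\mathcal G$, put
$$\kappa(\mathcal G)=n+|\mathcal G|-d(\Sigma).$$
This is the codimension, among the parameters of $\mathcal G$, of those that produce the observed independences. It equals the number of cancelled edges when $\Sigma$ is faithful to some DAG. Call $\mathcal G$ *minimal for $\Sigma$* if none of its edge weights is zero.

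**Theorem 3.6** (No Faithful DAG Required). *Let $\mathcal G$ and $\mathcal H$ be minimal DAGs for $\Sigma$. Suppose that for every $X\in\mathbf X$ and every $Z\ne X$, at least $\kappa(\mathcal G)+\kappa(\mathcal H)+2$ parents of $X$ in $\mathcal H$ are neither equal nor adjacent to $Z$ in $\mathcal H$. Then every treatment has the same parents in both graphs, and the effects agree. The threshold cannot be lowered to $\kappa(\mathcal G)+\kappa(\mathcal H)$.*

If the causal DAG has $\kappa\le k$, then so does every output of the Sparsest Permutation algorithm (Raskutti & Uhler, 2018). Checking the threshold $2k+2$ on one output therefore certifies that all outputs give the true effect. This holds even if the causal DAG is not among them.

### 3.1. Examples

We take $\mathcal E=\emptyset$. By Proposition A.1, admissibility may be checked on the predecessors of $X$ in an ordering, in place of its parents.

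**Example 1** (Independent causes). Let $\mathcal D$ have edges $I_1\to X,\dots,I_m\to X$ and $X\to Y$. A set is inadmissible exactly when it contains $Y$.

Suppose that $Y$ and exactly $r$ of the $I_j$ precede $X$. In the I-map, those $r$ nodes are adjacent to $Y$, and each remaining $I_j$ is adjacent to every other $I_{j'}$. This requires at least $r+\binom m2-\binom r2$ cancelled edges. The bound is concave in $r$, and it is attained at both endpoints, by the orderings $(Y,X,I_1,\dots,I_m)$ and $(I_1,\dots,I_m,Y,X)$. The breakdown number is therefore $\min\{m,\binom m2\}$.

**Example 2** (Identifiability in each candidate is not necessary). Let $\mathcal D$ be $X\to Z\to W\leftarrow Y$, so that $X$ has no effect on $Y$. A set is inadmissible exactly when it contains $W$ but neither $Z$ nor $Y$. Such a predecessor set forces adjacencies between $X$ and $W$ and between $Z$ and $Y$. The ordering $(W,X,Z,Y)$ needs no others, so the breakdown number is $2$.

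However, $\mathbb G_1$ contains the class with undirected edges $X-Z$, $Z-W$, $Z-Y$ and $W-Y$. The path $X-Z-Y$ violates the criterion of Perković (2020) in that class. Thus the first condition in the theorem of Teh et al. (2025) is not necessary, contrary to a remark made there. The densities that witness non-identifiability in one candidate need not be Markovian to the others.

## 4. Discussion and Future Directions

The breakdown number can be reported beside an estimate obtained after causal discovery. It gives the size of the smallest undetectable failure of faithfulness that invalidates the identification formula.

### 4.1. Other Notions of Robustness

Kelly and Mayo-Wilson (2010) showed that causal conclusions can be made to reverse repeatedly as the sample grows. Zhao (2026) constructs undetectable cancellations in a study of confidence intervals after discovery. Taeb et al. (2025) measure the robustness of adjustment sets by a distance between graphs, and a recent preprint (arXiv:2612.29594) defines a breakdown radius for errors in background knowledge. In Definition 3.1 the background knowledge is kept, and every alternative fits the observed distribution exactly.

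### 4.2. Detectable Violations

Theorem 3.3 requires a smallest model, so it does not cover the tied sparsest graphs in the first example of Teh et al. (2025). Without a faithful DAG, we have only Theorem 3.6, which is Gaussian and is not a necessary condition. The analysis of one additional independence by Drton et al. (2024) may help in sharpening it.

### 4.3. Sparse Graphs and Hidden Variables

Our hardness proof uses nodes of large degree. We do not know whether the exponent of $n$ can be made independent of $k$ for bounded degree. All our results assume causal sufficiency.

## A. Proofs

Gaussian variables are centred, and $\langle\cdot,\cdot\rangle$ denotes covariance. Almost every Gaussian distribution Markovian to a DAG is faithful to it (Spirtes et al., 2000).

### A.1. Comparing a DAG with an I-map

Let $\mathcal G$ be an I-map of $\mathcal D$, and fix a topological ordering of $\mathcal G$. List the treatments as $X_1,\dots,X_m$ in this order, and let $\mathbf S_i$ be the set of all predecessors of $X_i$.

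**Proposition A.1.** *The following are equivalent.*

1. *$\mathcal G$ and $\mathcal D$ give the same effect for every density Markovian to $\mathcal D$.*
2. *They give the same mean effect for every Gaussian density Markovian to $\mathcal D$.*
3. *$\mathrm{Pa}_{\mathcal G}(X_i)$ is admissible for $X_i$, for all $i$.*
4. *$\mathbf S_i$ is admissible for $X_i$, for all $i$.*

*If these fail, the mean effects differ for almost every Gaussian density Markovian to $\mathcal D$.*

*Proof.* Clearly 1 implies 2. We begin by rewriting 2.

Write a Gaussian model on $\mathcal D$ as $W=\sum_U\lambda_{UW}U+\epsilon_W$, and fix $Y\in\mathbf Y$. Substituting the equations of all non-treatment nodes gives
$$Y=\sum_j\tau_jX_j+R,\qquad R=\sum_Wc_W\epsilon_W .$$
Here $\tau$ is the mean effect in $\mathcal D$. The coefficient $c_W$ is the sum of the weight products of the directed paths from $W$ to $Y$ that contain no treatment. In particular, $c_W=0$ outside $\mathbf B$.

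The same substitution in $\mathcal G$ gives $Y=\sum_j\tau'_jX_j+R'$. Let $g_i$ be the error of $X_i$ in $\mathcal G$. It is the residual of $X_i$ on $\mathrm{Pa}_{\mathcal G}(X_i)$, and also its residual on $\mathbf S_i$. Since $R'$ is a combination of errors of non-treatment nodes in $\mathcal G$, it is orthogonal to $g_i$. Hence
$$\langle R,g_i\rangle=\sum_j(\tau'_j-\tau_j)\langle X_j,g_i\rangle .$$
The matrix $(\langle X_j,g_i\rangle)$ is triangular with positive diagonal, so
$$\tau'=\tau\iff\langle R,g_i\rangle=0\ \text{ for all } i.\tag{1}$$
These covariances are rational in the parameters. The final assertion of the proposition therefore follows from the failure of 2.

Let $\mathbf Z$ be either $\mathrm{Pa}_{\mathcal G}(X_i)$ or $\mathbf S_i$, with $\mathbf A$ and $\mathbf K$ as in Definition 3.2. Put $a_U=\langle U,g_i\rangle$. For $U\in\mathbf A\setminus\mathbf K$ we have $a_U=0$, because $U$ lies in $\mathbf Z$ or is d-separated from $X_i$ by $\mathbf Z$.

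For $W\notin\mathbf A$ we have $\langle\epsilon_W,g_i\rangle=0$. For $W\in\mathbf A$ we have $\langle\epsilon_W,g_i\rangle=a_W-\sum_U\lambda_{UW}a_U$. Also, $c_U=\mathbb 1[U=Y]+\sum_W\lambda_{UW}c_W$ for $U\notin\mathbf X$, while $c_U=0$ for $U\in\mathbf X$. Collecting the coefficient of each $a_U$ gives
$$
\langle R,g_i\rangle=\sum_{U\in\mathbf K\setminus\mathbf X}a_U\Big(\mathbb 1[U=Y]+\sum_{W\in\mathbf B\setminus\mathbf A}\lambda_{UW}c_W\Big)-\sum_{U\in\mathbf K\cap\mathbf X}a_U\sum_{W\in\mathbf B\cap\mathbf A}\lambda_{UW}c_W .\tag{2}
$$

**3 implies 2.** Conditions (a) and (b) make the first and second sums in (2) vanish, respectively. Now apply (1).

**2 implies 3 and 4.** We first show that, in $\mathcal D$,
$$\text{no } X_j \text{ has a child in } \mathbf B\cap\mathrm{An}_{\mathcal D}(\mathbf S_j).\tag{3}$$
Suppose $W$ is such a child. Take a directed path $\gamma$ of the form $X_j\to W\to\dots\to Y\in\mathbf Y$ that contains no other treatment. If $\gamma$ meets $\mathbf S_j$, let $S$ be its first node there. Otherwise, take a directed path from $W$ to $\mathbf S_j$, stop it at its first node $S$ in $\mathbf S_j$, and attach to $\gamma$ the part that starts at its last visit to $\gamma$.

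In either case we obtain a tree rooted at $X_j$. Give its edges weight $1$, all other edges weight $0$, and all errors variance $1$. Every other member of $\mathbf S_j$ is now isolated or a descendant of $S$ in the tree, so $g_j=X_j-\alpha S$ with $\alpha>0$. Moreover, $R$ is the sum of the errors on $\gamma$ after $X_j$. Thus $\langle R,X_j\rangle=0$ and $\langle R,S\rangle\ge1$. This gives $\langle R,g_j\rangle<0$, which contradicts 2 by (1) and proves (3).

Now let $\mathbf Z$ be either of the two sets for $X_i$, and suppose that (b) fails at $X_j\in\mathbf K$.

- If $j=i$, the offending child is not an ancestor of $X_i$. It is therefore an ancestor of $\mathbf Z\subseteq\mathbf S_i$, contrary to (3).
- If $j\ne i$, then $X_j\notin\mathbf Z$ is d-connected to $X_i$ given $\mathbf Z$, so $X_j\notin\mathbf S_i$. Thus $j>i$ and $\mathbf A\subseteq\mathrm{An}_{\mathcal D}(\mathbf S_j)$, again contrary to (3).

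So (b) holds, and the second sum in (2) vanishes.

Suppose that (a) fails at $U$. Choose faithful parameters on $\mathcal D_{\mathbf A}$, so that $a_U\ne0$. If $U\in\mathbf Y$, take $Y=U$ and give weight $0$ to every edge with head outside $\mathbf A$. Otherwise, choose a directed path from $U$ to some $Y\in\mathbf Y$ whose later nodes all lie in $\mathbf B\setminus\mathbf A$. Such a path exists because descendants of a node outside $\mathbf A$ are outside $\mathbf A$. Give its edges weight $1$, and give weight $0$ to all other edges with head outside $\mathbf A$. In both cases (2) equals $a_U\neq0$, which contradicts 2.

**4 implies 1.** Put $\mathbf A_i=\mathrm{An}_{\mathcal D}(\mathbf S_i\cup\{X_i\})$, with $\mathbf A_0=\emptyset$ and $\mathbf A_{m+1}=\mathbf V$. These sets increase with $i$. For a bounded function $\psi$ of $\mathbf Y$, define
$$\phi_i=\int\psi(\mathbf y)\prod_{W\in\mathbf B\setminus\mathbf A_i}p(w\mid\mathrm{pa}_{\mathcal D}(w))\,d\mathbf v_{\mathbf B\setminus\mathbf A_i},$$
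with every treatment argument set to its value in $\mathbf x$. Then $\phi_0$ is the interventional mean of $\psi$ in $\mathcal D$, and $\phi_{m+1}=\psi$.

The function $\phi_i$ depends only on nodes of $\mathbf A_i\setminus\mathbf X$ that lie in $\mathbf Y$ or have a child in $\mathbf B\setminus\mathbf A_i$. All these nodes belong to $\mathbf B$. By (a), those outside $\mathbf S_i$ are d-separated from $X_i$ by $\mathbf S_i$. Hence, for $1\le i\le m$,
$$E[\phi_i\mid\mathbf S_i,X_i]=E[\phi_i\mid\mathbf S_i].\tag{4}$$

By (b), no $X_j$ with $j>i$ has a child in $\mathbf B\cap\mathbf A_{i+1}$. So every parent of a node of $\mathbf B\cap\mathbf A_{i+1}$ lies in that set or among $X_1,\dots,X_i$. In particular, $\mathbf A_i\cup(\mathbf B\cap\mathbf A_{i+1})$ is ancestral. Given $\mathbf A_i$, the density of its remaining nodes is the product of their factors in $\mathcal D$. Therefore, for $0\le i\le m$,
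$$E[\phi_{i+1}\mid\mathbf A_i]=\phi_i\quad\text{when }(X_1,\dots,X_i)=(x_1,\dots,x_i).\tag{5}$$

Let $q=p^{\mathrm{do}_{\mathcal G}(\mathbf x)}$. Under $q$, each non-treatment node is drawn from its observational law given its predecessors. We claim that $E_q[\psi\mid\mathbf S_i]=E[\phi_i\mid\mathbf S_i]$ at values that agree with $\mathbf x$. Indeed,
$$E_q[\psi\mid\mathbf S_i]=E[\phi_{i+1}\mid\mathbf S_i,X_i=x_i]=E[\phi_i\mid\mathbf S_i,X_i=x_i]=E[\phi_i\mid\mathbf S_i].$$
The first equality is immediate for $i=m$. For $i<m$, it follows from the claim for $i+1$ and the tower property. The other two equalities use (5) and (4). The claim follows by downward induction.

Since $\mathbf S_1$ has the same law under $q$ and $p$, we obtain $E_q[\psi]=E[\phi_1]=\phi_0$. ∎

*Proof of Theorem 3.3.* The densities Markovian to all candidates are exactly those Markovian to $\mathcal D$. Since $\mathcal D$ is a candidate, simultaneous identifiability means that every candidate agrees with $\mathcal D$ on these densities. Apply Proposition A.1. ∎

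### A.2. The Robust Identification Criterion

The descent step in the next proof is the one behind the consistency of greedy permutation search (Solus et al., 2021). We also need that the reverse step is determined by the pattern and the endpoints of the new edges, without knowing the common parents of the reversed pair.

**Lemma A.2.** *The pattern of every minimal I-map $\mathcal G$ of $\mathcal D$ with $|\mathcal G|\le|\mathcal D|+k$ belongs to $\mathbb L_k$.*

*Proof.* We use induction on $|\mathcal G|$, and write $\perp$ for d-separation in $\mathcal D$. An edge $U\to W$ can be deleted from an I-map exactly when $U\perp W\mid\mathrm{Pa}(W)\setminus\{U\}$.

Take a sequence from $\mathcal D$ to $\mathcal G$ as in Theorem 2.2. All its members are I-maps of $\mathcal D$. If it contains no addition, then $\mathcal G$ has the pattern of $\mathcal D$.

Otherwise, the graph just after the last addition is not minimal, whereas $\mathcal G$ is. So some later covered reversal takes a non-minimal graph $\mathcal G_1$ to a minimal graph $\mathcal G_2$, and $\mathcal G_2$ has the pattern of $\mathcal G$. Let the reversed edge be $I\to J$ in $\mathcal G_1$, and put $\mathbf U=\mathrm{Pa}_{\mathcal G_1}(I)$.

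Delete edges from $\mathcal G_1$ until a minimal I-map $\mathcal G_0$ is reached. Only edges into $I$ or $J$ are deleted, because all other nodes have the same parents as in $\mathcal G_2$. By weak union, each deleted edge $U\to W$ satisfies $U\perp W\mid\mathrm{Pa}_{\mathcal G_1}(W)\setminus\{U\}$.

The edge $I\to J$ survives, since otherwise $J\to I$ could be deleted from $\mathcal G_2$. No $U\in\mathbf U$ loses its edges to both $I$ and $J$. Otherwise contraction would give $U\perp\{I,J\}\mid\mathbf U\setminus\{U\}$, and $U\to J$ could be deleted from $\mathcal G_2$.

Let $\mathbf L$ be the nodes that lose their edge to $J$, and $\mathbf R$ those that lose their edge to $I$. These sets are disjoint and not both empty. We check that the corresponding flip takes the pattern of $\mathcal G_0$ to that of $\mathcal G_2$.

Step 1 gives the correct adjacencies, and the correct v-structures at nodes other than $I$ and $J$. At each of $I$ and $J$, the v-structures of $\mathcal G_2$ correspond to the non-adjacent pairs in $\mathbf U$. Such a pair satisfies at least one of the following:

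- it lies in $\mathbf U\setminus\mathbf R=\mathrm{Pa}_{\mathcal G_0}(I)$;
- it lies in $\mathbf U\setminus\mathbf L=\mathrm{Pa}_{\mathcal G_0}(J)\setminus\{I\}$;
- it has one node in $\mathbf L$ and the other in $\mathbf R$.

Steps 2 and 3 produce exactly these pairs.

Since $|\mathcal G_0|<|\mathcal G|$, the pattern of $\mathcal G_0$ is listed by induction. Hence so is that of $\mathcal G$. ∎

The next observation removes the second obstacle, the number of parent sets.

**Lemma A.3.** *Suppose that $\mathbf Z'\subseteq\mathbf Z\subseteq\mathrm{An}_{\mathcal D}(\mathbf Z')$. If $\mathbf Z$ is inadmissible for $X$, then so is $\mathbf Z'$.*

*Proof.* Both sets give the same $\mathbf A$, and the component $\mathbf K$ for $\mathbf Z'$ contains the one for $\mathbf Z$. A node violating (a) or (b) therefore still does so. ∎

*Proof of Theorem 3.4.* Suppose that some $\mathbf Z(\mathcal P,X,\mathbf C)$ is inadmissible. By Proposition 2.1, it is the parent set of $X$ in a DAG that has pattern $\mathcal P$ and contains $\mathcal E$. This DAG lies in $\mathbb G_k$, so the effect is not $k$-robustly identifiable by Proposition A.1.

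Conversely, suppose that some $\mathcal G\in\mathbb G_k$ disagrees with $\mathcal D$. Passing to a minimal I-map contained in $\mathcal G$ changes none of the conditional densities. It also retains $\mathcal E$, whose pairs are adjacent in $\mathcal D$. So we may take $\mathcal G$ to be minimal. By Lemma A.2, its pattern $\mathcal P$ is listed. By Proposition A.1, some $\mathbf Z=\mathrm{Pa}_{\mathcal G}(X)$ is inadmissible, and the mean effects differ for almost every Gaussian density.

Let $\mathbf Z_0$ be the members of $\mathbf Z$ that take part in a v-structure at $X$. The nodes of $\mathbf Z\setminus\mathbf Z_0$ are pairwise adjacent in $\mathcal P$. Let $\mathbf C$ consist of those among them that have no proper $\mathcal D$-descendant in $\mathbf Z\setminus\mathbf Z_0$. The nodes of $\mathbf C$ are pairwise non-adjacent in $\mathcal D$, and $\mathcal G$ witnesses consistency. So $\mathbf C$ is a test set, and
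$$\mathbf Z_0\cup\mathbf C\subseteq\mathbf Z(\mathcal P,X,\mathbf C)\subseteq\mathbf Z\subseteq\mathrm{An}_{\mathcal D}(\mathbf Z_0\cup\mathbf C).$$
By Lemma A.3, $\mathbf Z(\mathcal P,X,\mathbf C)$ is inadmissible. This proves the criterion. The stated formula is the effect in $\mathcal D$.

It remains to bound the running time. A pattern has at most $n^2(2n)^j\le(2n^3)^j$ flips that add $j\ge1$ edges. An integer $j$ has at most $2^j$ compositions. Algorithm 1 therefore examines at most $\sum_{j\le k}(4n^3)^j\le2(4n^3)^k$ patterns.

A test set with at least two nodes is determined by its internal edges, which are among the at most $k$ new ones. So at most $n+1+2^k$ sets need to be tried at each treatment. Every individual check takes polynomial time by Section 2.1. ∎

### A.3. Hardness

*Proof of Theorem 3.5.* A member of $\mathbb G_k$ with an inadmissible parent set is a certificate, so the problem is in NP.

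We reduce from Multicoloured Clique, which is NP-complete and W[1]-hard (Fellows et al., 2009). Given a graph whose vertices have $t\ge2$ colours, it asks for a clique with one vertex of each colour. Let $m=\binom t2$, and let $E_1,\dots,E_m$ be the edge sets between the pairs of colours. Such a clique exists exactly when one can choose an edge from each $E_i$ using at most $t$ endpoints in total.

Put $M=(t+3m+1)^2$ and $k=(t+1)M-1$. Construct $\mathcal D$ as follows.

- Take source nodes $U_0,\dots,U_m$, with $X=U_0$ and $Y=U_m$.
- For each vertex $s$, take a complete DAG on a new set $\mathbf P_s$ of $M$ nodes. Add a node $L_s$ with parents $\mathbf P_s\cup\{X\}$.
- For each edge $e=ss'\in E_i$, take a new set $\mathbf Q_e$ of $k+1$ sources. Add a node $D_e$ with parents $\mathbf Q_e\cup\{L_s,L_{s'}\}$, and a sink $C_e$ with parents $D_e,U_{i-1},U_i$.

The construction takes polynomial time, and $k$ depends only on $t$. Since $Y$ is a source, $\mathbf B=\{Y\}$, and a set is inadmissible exactly when $Y\in\mathbf K$.

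**A breakdown gives a clique.** Let $\mathcal G\in\mathbb G_k$ have a topological ordering in which the predecessor set $\mathbf S$ of $X$ is inadmissible. We use the following fact. If $I\to W\leftarrow J$ in $\mathcal D$ and a descendant of $W$ precedes $I$, then $I$ and $J$ are adjacent in $\mathcal G$. Indeed, that descendant precedes the later of $I$ and $J$, and it opens the collider.

If $D_e\in\mathbf A$ with $e=ss'$, then $D_e$ has a descendant in $\mathbf S$. It follows that $L_s,L_{s'}\in\mathbf S$, since otherwise one of them would be adjacent in $\mathcal G$ to all $k+1$ nodes of $\mathbf Q_e$. Note also that the sink $C_e$ is in $\mathbf A$ only if it is in $\mathbf S$.

Suppose that, for some $i$, no $C_e$ with $e\in E_i$ is in $\mathbf S$. Consider the set consisting of $U_i,\dots,U_m$ and all $\{D_e\}\cup\mathbf Q_e$ with $e\in E_j$, $j>i$. By the preceding paragraph, no edge leaves this set in the moral graph of $\mathcal D_{\mathbf A}$ with $\mathbf S$ deleted. It contains $Y$ but not $X$, which contradicts $Y\in\mathbf K$.

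Hence we can choose $e_i\in E_i$ with $C_{e_i}\in\mathbf S$ for every $i$. Each endpoint $s$ of these edges has $L_s\in\mathbf S$, which makes $X$ adjacent in $\mathcal G$ to all $M$ nodes of $\mathbf P_s$. Since $k<(t+1)M$, there are at most $t$ endpoints.

**A clique gives a breakdown.** Let $s$ and $e$ range over the vertices and edges of the clique. Begin an ordering with the blocks
$$(L_s),\quad(\mathbf Q_e),\quad(D_e),\quad(C_e),\quad X,\ U_1,\dots,U_m,\quad(\mathbf P_s).$$
These nodes form an ancestral set. Place the other nodes afterwards, in a topological order of $\mathcal D$, so that they keep their parents in the minimal I-map.

A node of $\mathbf Q_e$ gains no adjacency. Its paths to other nodes that precede $D_e$ are blocked by an unopened collider at $D_e$ or $C_e$. Its paths to nodes after $D_e$ are blocked by $D_e$ and the other parents of $D_e$.

A node of $\mathbf P_s$ can gain only $X$ as a neighbour, because $L_s$ and $X$ precede $\mathbf P_s$ and d-separate it from all remaining nodes.

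There are $t+3m+1$ other nodes in the displayed blocks. So at most $tM+\binom{t+3m+1}2\le k$ edges are added.

The predecessors of $X$ include a common child of each pair $U_{i-1},U_i$, and they include no $U_i$. Thus $Y\in\mathbf K$, and Proposition A.1 shows that the effect changes. ∎

### A.4. Gaussian Distributions Without a Faithful DAG

We compare the tangent spaces of the two models, a viewpoint used for model selection by Evans (2020).

*Proof of Theorem 3.6.* The matrices with the same independences as $\Sigma$ lie in both Gaussian DAG models, and they contain a smooth manifold of dimension $d(\Sigma)$. Replace $\Sigma$ by a point of this manifold. The hypotheses are unchanged.

The two models are smooth, of dimensions $n+|\mathcal G|$ and $n+|\mathcal H|$. Let $T_{\mathcal G}$ and $T_{\mathcal H}$ be their tangent spaces at $\Sigma$. The intersection of these spaces has codimension at most $\kappa(\mathcal G)$ in $T_{\mathcal G}$, and at most $\kappa(\mathcal H)$ in $T_{\mathcal H}$.

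Fix topological orderings $<$ of $\mathcal G$ and $\prec$ of $\mathcal H$. Let $e_W$ and $f_W$ be the errors of $W$ in $\mathcal G$ and $\mathcal H$. Each family is an orthogonal basis of the span of the variables. We regard a tangent vector as a symmetric bilinear form $\Delta$ on this span.

Then $\Delta\in T_{\mathcal H}$ if and only if, for each $W$, there is $r\in\operatorname{span}\mathrm{Pa}_{\mathcal H}(W)$ such that
$$\Delta(f_W,U)=\langle r,U\rangle\quad\text{for all }U\prec W.\tag{6}$$
Necessity follows by differentiating $\langle f_W,U\rangle=0$. For sufficiency, the values $\Delta(f_W,U)$ with $U\preceq W$ are coordinates on symmetric forms, so (6) defines a space of dimension $n+|\mathcal H|$. The analogous description holds for $\mathcal G$.

Write $(f\odot y)(u,v)=\langle f,u\rangle\langle y,v\rangle+\langle y,u\rangle\langle f,v\rangle$. By (6), the map $y\mapsto f_W\odot y$ embeds $\operatorname{span}\mathrm{Pa}_{\mathcal H}(W)$ in $T_{\mathcal H}$, and likewise for $\mathcal G$.

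Suppose that a treatment $X$ has different parents in the two graphs. By minimality, $e_X\ne f_X$. Let $W$ be the $<$-last node of $\mathrm{Pa}_{\mathcal H}(X)\cup\{X\}$. Minimality also gives $\langle f_X,e_W\rangle\ne0$.

*Step 1.* Let $\mathbf J=\mathrm{Pa}_{\mathcal H}(X)\setminus(\mathrm{Pa}_{\mathcal G}(W)\cup\{W\})$. All its nodes precede $W$ in $<$. For nonzero $y\in\operatorname{span}\mathbf J$ and $U<W$,
$$(f_X\odot y)(e_W,U)=\langle f_X,e_W\rangle\langle y,U\rangle .$$
This violates the condition for $T_{\mathcal G}$ at $W$. We have found a subspace of $T_{\mathcal H}$ of dimension $|\mathbf J|$ that meets $T_{\mathcal G}$ only in $0$. Thus $|\mathbf J|\le\kappa(\mathcal H)$.

*Step 2.* The vector $e_W$ is not a multiple of $f_X$. If $W=X$, this holds because both have coefficient $1$ on $X$ and they are unequal. If $W\ne X$, it holds because $\langle f_X,W\rangle=0\ne\langle e_W,W\rangle$.

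So we may let $Z$ be the $\prec$-last node other than $X$ with $\langle e_W,f_Z\rangle\ne0$. Let $\mathbf I$ consist of the nodes of $\mathrm{Pa}_{\mathcal H}(X)\cap\mathrm{Pa}_{\mathcal G}(W)$ that are neither equal nor adjacent to $Z$ in $\mathcal H$.

For nonzero $y\in\operatorname{span}\mathbf I$, put $\Delta=e_W\odot y\in T_{\mathcal G}$. Let $I$ be the $\prec$-last variable occurring in $y$.

- If $I\prec Z$, then $\Delta(f_Z,U)=\langle e_W,f_Z\rangle\langle y,U\rangle$. This violates (6) at $Z$.
- If $Z\prec I$, then $I\prec X$ and the choice of $Z$ give $\langle e_W,f_I\rangle=0$. Hence $\Delta(f_I,U)=\langle y,f_I\rangle\langle e_W,U\rangle$, with $\langle y,f_I\rangle\ne0$. The projection of $e_W$ onto the span of the $\prec$-predecessors of $I$ is
$$\sum_{C\preceq Z}\frac{\langle e_W,f_C\rangle}{\langle f_C,f_C\rangle}f_C .$$
Its coefficient on $Z$ is nonzero. Since $Z$ is not a parent of $I$ in $\mathcal H$, this violates (6) at $I$.

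Thus $|\mathbf I|\le\kappa(\mathcal G)$.

Every parent of $X$ in $\mathcal H$ that is neither equal nor adjacent to $Z$ lies in $\mathbf I\cup\mathbf J\cup\{W\}$. There are therefore at most $\kappa(\mathcal G)+\kappa(\mathcal H)+1$ of them, contrary to the hypothesis. So the parent sets agree, and both interventional densities equal $p/\prod_{X\in\mathbf X}p(x\mid\mathrm{pa}(x))$.

For the last assertion, take $m\ge1$. Let $X$ have $m+1$ pairwise non-adjacent source parents in $\mathcal H$, and let $Y$ be a child of $X$ and of one of these parents. For every $Z\ne X$, exactly $m$ parents of $X$ are neither equal nor adjacent to $Z$.

Let $\Sigma$ be faithful to $\mathcal H$, and let $\mathcal G$ be the minimal I-map for the ordering that lists the sources, then $Y$, then $X$. Then $\kappa(\mathcal H)=0$ and $\kappa(\mathcal G)=m$. The effect of $X$ on $Y$ is nonzero in $\mathcal H$ and zero in $\mathcal G$. ∎
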